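# Turing Completeness at Width 4 in Seven Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bournez, Cohen and Wurm proved that every Turing machine is simulated exactly by the iterates of a width-4 ReLU network on $[0,1]^4$, whose last coordinate records whether an invalid digit has been met. We give a short, self-contained proof. Our network is a program of seven assignments of a single type, and one lemma compiles any such program with one spare neuron. Four assignments perform a step of the machine, and three maintain the certificate. The encoding and the width are unchanged, one iteration performs one step, and the depth is linear in the number of states. We also show that width 4 is optimal for this encoding.

## 1 Introduction

Let $N$ be a feedforward ReLU network with at most four neurons per hidden layer, and consider its orbits

$$x,\ N(x),\ N(N(x)),\ \dots,\qquad x\in[0,1]^4 .$$

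The main theorem of Bournez, Cohen and Wurm [BCW26] says that these orbits can follow any Turing machine (TM) exactly while checking the digits they read. The check is what allows hardness reductions over convex sets of inputs, most of whose points encode nothing. This paper reproves that theorem.

**The difficulty.** Store the two halves of the tape as the base-4 expansions of two reals. A TM step then replaces a prefix of each expansion, which is an affine operation. However, the replacement in each real depends on the prefixes of both. Once the two reals and the certificate are stored, a single neuron remains for making this choice.

**The idea, in one line.** Each real writes its prefix into the integer part of the other. If the prefixes are $a$ and $p$ and their replacements are $\ell$ and $r$, the computation reads, in base 4,

$$(0.au,\ 0.pv)\ \longmapsto\ (0.au,\ a.pv)\ \longmapsto\ (p.au,\ a.pv)\ \longmapsto\ (0.\ell u,\ 0.rv).$$

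After two moves, each real contains both prefixes. The last move therefore applies a function of one variable to each coordinate, and no branching is needed.

**Positioning.** The encoding by the digits $1$ and $3$ is due to Siegelmann and Sontag [SS91]. The view of a TM step as an affine map on each of finitely many rectangles comes from Moore [Moo91] and Koiran, Cosnard and Garzon [KCG94]. Simulation at width 3 is Theorem 23 of [BCW25]. Appendix B of [BCW26] rederives it from updates in which one coordinate is replaced by a function of itself. Such updates alone cannot pass a digit between coordinates, and the accompanying case analysis is referred back to [BCW25]. The table compares the two proofs.

| | [BCW26] | This paper |
|---|---|---|
| TM step | digit extraction, shift, case split on state and symbol | four assignments |
| Certificate | digit-error gadget, slicing of state from tape, minimum of tents over the states | two distances added, then capped at 1 |
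| Width bound | scheduling of the gadgets | three registers plus one neuron |
| Iterations per step | a constant $C_M$ | $1$ |
| Depth | $\mathrm{poly}(\lvert M\rvert)$ | $O(\lvert Q\rvert)$ |

Our tools have precedents. The chain of hinges in Lemma 5 is the one used for functions of one variable in [BCW26, App. B.3]. Carrying bounded values through ReLU layers by a shift is standard; see [HS17]. Adding a function of one coordinate to another is an additive coupling layer [DKB14]. Packing data into one number before applying a univariate map appears in [PYLS21] and in [BCCW26, Lemma 3.4]. Our contribution is the exchange of prefixes, which reduces the whole theorem to one kind of assignment. No earlier result is used without proof.

## 2 Model and main theorem

### 2.1 Networks and iteration

A network alternates rational affine maps with the coordinatewise map $\operatorname{ReLU}(s)=\max\{s,0\}$, beginning and ending with an affine map. Its *depth* is the number of hidden layers, and its *width* is the size of the largest one. We write $N^{[k]}$ for the $k$-th iterate of $N$ and $\pi_4$ for the fourth coordinate.

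### 2.2 Encoding Turing machines

We use the encoding of [BCW26, §2.3]. The two tape symbols are written as the digits $\Gamma=\{1,3\}$. The states $q\in Q$ are distinct base-4 words of length $m=\lceil\log_4|Q|\rceil$, chosen arbitrarily.

A configuration is a triple $(u,q,v)\in\Gamma^\omega\times Q\times\Gamma^\omega$. The word $v$ starts at the head, and $u$ lists the cells to its left, nearest first. For $a,b\in\Gamma$, the transition function $\delta$ gives

$$
\operatorname{step}_M(au,q,bv)=
\begin{cases}
(b'au,\ q',\ v) & \text{if } \delta(q,b)=(q',b',R),\\
(u,\ q',\ ab'v) & \text{if } \delta(q,b)=(q',b',L).
\end{cases}
\tag{1}
$$

For a finite or infinite word $w$ over $\{0,1,2,3\}$, put $0.w=\sum_i w_i4^{-i}$. Then

$$\operatorname{enc}_M(u,q,v)=(0.u,\ 0.qv,\ 0,\ 0).$$

The numbers having an expansion that begins with a finite word $w$ form the closed interval $I_w=[0.w,\ 0.w+4^{-|w|}]\subseteq[0,1]$. Set

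$$P=\{qb: q\in Q,\ b\in\Gamma\},\qquad X=I_1\cup I_3,\qquad Y=\bigcup_{p\in P}I_p .$$

A point $x\in[0,1]^4$ is *locally valid* if $x_1\in X$ and $x_2\in Y$. This says that $x_1$ begins with a digit of $\Gamma$, and that $x_2$ begins with a state followed by a digit of $\Gamma$.

### 2.3 Turing completeness at width 4

**Theorem 1 (after [BCW26, §2.4]).** *From a deterministic Turing machine $M$ over the binary alphabet, one can build in polynomial time a ReLU network $N_M\colon[0,1]^4\to[0,1]^4$ of width $4$ and depth $O(|Q|)$ with the following properties.*

*(i) (Simulation.) For every configuration $c$ and every $t\ge0$,*

$$N_M^{[t]}(\operatorname{enc}_M(c))=\operatorname{enc}_M(\operatorname{step}_M^t(c)).$$

*(ii) (Certificate.) For every $x\in[0,1]^4$, the sequence $\pi_4(N_M^{[k]}(x))$ is non-decreasing and stays in $[0,1]$. If $x_4=0$, then*

$$\pi_4(N_M^{[k]}(x))=0\iff N_M^{[j]}(x)\text{ is locally valid for all }j<k.$$

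*In particular, the sequence vanishes identically if $x_4=0$ and $(x_1,x_2)=(0.u,0.qv)$ for a configuration $(u,q,v)$.*

*Width $3$ suffices for (i) alone.*

**Remark 2 (Visited digits).** In [BCW26], a digit is visited if it leads its register at some iteration $j<k$, and leading digits are read with closed intervals. The condition in (ii) is thus their condition on visited digits and state prefixes; see their Appendices C.3 and D.2. One may instead fix an expansion of the input once and run $M$ on its digits. Appendix A proves the theorem for that reading too.

**Remark 3 (Blanks and halting).** The blank is taken to be one of the two tape symbols. The statement requires this, since (ii) would flag a blank written with any other digit, contradicting (i). A larger alphabet, such as one with a separate blank, is handled by the same proof using the odd digits of base $2|\Gamma|$. States that freeze the configuration are also allowed: take $(\ell,r)=(a,p)$ in Stage 2 below.

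The authors of [BCW26] claim no lower bound on the width. The following complement is proved in Appendix B and is not used for Theorem 1.

**Proposition 4 (Both widths are optimal).** *There is a machine for which (i) requires width at least $3$, and (i) with (ii) requires width at least $4$. This holds even if each step may take a fixed number $C\ge1$ of iterations, and (i) is only required from initial configurations.*

## 3 Proof of Theorem 1

Stage 1 turns programs into networks. Stages 2 and 3 write the program.

### Stage 1: programs on $d$ registers have width $d+1$

A *table* is a continuous function $f\colon\mathbb R\to\mathbb R$ given by rational values at rational *nodes* $t_1<\dots<t_n$. It is affine between consecutive nodes, and constant before $t_1$ and after $t_n$.

A continuous piecewise-affine function with rational data, prescribed on finitely many disjoint compact intervals, extends to a table: take the endpoints and breakpoints as nodes. If the prescribed values lie in $[0,1]$, so do all values of this extension.

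A *program* on registers $z_1,\dots,z_d$ is a finite sequence of assignments

$$z_i\leftarrow\lambda z_i+f(z_j),$$

where $f$ is a table, $\lambda\in\{0,1\}$, and $i=j$ is allowed.

**Lemma 5.** *A program on $d$ registers is computed exactly on $[0,1]^d$ by a ReLU network of width $d+1$, whose depth is the total number of nodes. The network can be built in polynomial time.*

*Proof.* Consider one assignment. Let $c_k$ be the jump in the slope of $f$ at $t_k$, and put

$$h_k=\operatorname{ReLU}(z_j-t_k),\qquad S_k=\lambda z_i+f(t_1)+\sum_{l<k}c_lh_l .$$

The new value of $z_i$ is $S_{n+1}$. For $1\le k\le n$, let layer $k$ hold $h_k$, $S_k$ and the $d-1$ registers other than $z_i$. The first layer is computed from $z$. Each later layer is computed from the previous one, because

$$h_{k+1}=\operatorname{ReLU}\bigl(h_k-(t_{k+1}-t_k)\bigr),\qquad S_{k+1}=S_k+c_kh_k .$$

The output is affine in the last layer, so it merges into the first affine map of the next assignment.

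Each register or partial sum $s$ passes through its neuron as $s=\operatorname{ReLU}(s+B)-B$, where $B\ge|s|$. All registers stay bounded by $K=1+\sum_f\max|f|$, the sum being over the assignments. Hence $B=K+\sum_l|c_l|(K+|t_l|)$ works, and all weights are computable in polynomial time. ∎

### Stage 2: a TM step in four assignments

**Lemma 6.** *There is a program on two registers, with $O(|Q|)$ nodes and computable from $M$ in polynomial time, that maps $[0,1]^2$ into itself and performs $\operatorname{step}_M$ on the pairs $(0.u,0.qv)$ encoding configurations.*

*Proof.* Fix $a\in\Gamma$ and $p=qb\in P$. By (1), a step sends $(0.au,0.pv)$ to $(0.\ell u,0.rv)$, where

$$(\ell,r)=(b'a,\ q')\ \text{ for a right move},\qquad(\ell,r)=(\text{empty word},\ q'ab')\ \text{ for a left move}.$$

Since $0.ws=0.w+4^{-|w|}\cdot 0.s$, these replacements are performed by the increasing affine bijections

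$$\alpha_{a,p}\colon I_a\to I_\ell,\qquad\beta_{a,p}\colon I_p\to I_r .$$

Read $a$ and $p$ also as integers in base 4. They are odd, and distinct odd integers differ by at least 2. So the intervals $I_a=\frac14[a,a+1]$ are pairwise disjoint, and so are the intervals $I_p=4^{-m-1}[p,p+1]$. Translates of $[0,1]$ by distinct odd integers are disjoint too. As $(a,p)$ ranges over $\Gamma\times P$, it follows that the intervals $a+I_p$ are pairwise disjoint, and so are the intervals $p+I_a$.

We can therefore define four tables, and a program, by

$$
\begin{array}{lll}
x_2\leftarrow x_2+f(x_1),\qquad & f(s)=a & \text{on } I_a,\\
x_1\leftarrow x_1+g(x_2), & g(s)=p & \text{on } a+I_p,\\
x_1\leftarrow F(x_1), & F(s)=\alpha_{a,p}(s-p)\quad & \text{on } p+I_a,\\
x_2\leftarrow G(x_2), & G(s)=\beta_{a,p}(s-a) & \text{on } a+I_p.
\end{array}
\tag{2}
$$

On $I_a\times I_p$, this program computes

$$(x_1,x_2)\mapsto(x_1,\ a+x_2)\mapsto(p+x_1,\ a+x_2)\mapsto\bigl(\alpha_{a,p}(x_1),\ \beta_{a,p}(x_2)\bigr),$$

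as required. On any input the result lies in $[0,1]^2$, because $F$ and $G$ take all their values in $[0,1]$. Each table has at most $8|Q|$ nodes. The nodes and values have $O(m+1)$ digits and are read directly from $\delta$. ∎

### Stage 3: the certificate in three assignments

*Proof of Theorem 1.* On the three registers $x_1,x_2,x_4$, run

$$
x_4\leftarrow x_4+\operatorname{dist}(x_1,X),\qquad
x_4\leftarrow x_4+\operatorname{dist}(x_2,Y),\qquad
x_4\leftarrow\min\{x_4,1\},
\tag{3}
$$

and then run (2). On $[0,1]$, each distance agrees with a table whose nodes are $0$, $1$, the endpoints of the intervals and the midpoints of the gaps. On $[0,\infty)$, the minimum agrees with a table with nodes $0$ and $1$.

Lemma 5 turns these seven assignments, in polynomial time, into a network of width 4 and depth $O(|Q|)$. Let $N_M$ be this network, with the input $x_3$ ignored and the third output set to $0$. For $x\in[0,1]^4$,

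$$\pi_4(N_M(x))=\min\{1,\ x_4+\operatorname{dist}(x_1,X)+\operatorname{dist}(x_2,Y)\}.\tag{4}$$

This number lies in $[x_4,1]$. Together with Lemma 6, this shows that $N_M$ maps the cube into itself and never decreases the fourth coordinate. As $X$ and $Y$ are closed, (4) vanishes exactly when $x_4=0$ and $x$ is locally valid. Induction on $k$ gives the equivalence in (ii).

Encoded configurations are locally valid, so (4) and Lemma 6 give $N_M(\operatorname{enc}_M(c))=\operatorname{enc}_M(\operatorname{step}_M(c))$. Iterating proves (i). It also proves the last assertion of (ii), since $x_3$ is ignored.

For (i) alone, omit (3) and output $0$ in the last two coordinates. Two registers remain, so Lemma 5 gives width 3. ∎

## 4 Discussion and open problems

**What the proof uses.** The construction needs only that the step acts on a grid of separated rectangles, and coordinate by coordinate on each of them. Since (2) is correct on whole rectangles, the certificate only has to measure the distance to their union.

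**Open problems.** Proposition 4 concerns the encoding of Section 2.2 and a certificate that is monotone on the whole cube. It does not decide whether another encoding, or another way of rejecting inputs, gives the verification hardness results of [BCW26] at width 3.

## References

[BCCW26] O. Bournez, J. Cohen, L. Cohen and A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092, 2026.

[BCW25] O. Bournez, J. Cohen and A. Wurm. A universal uniform approximation theorem for neural networks. *MFCS 2025*, LIPIcs 345, article 29.

[BCW26] O. Bournez, J. Cohen and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

[DKB14] L. Dinh, D. Krueger and Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516, 2014.

[HS17] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

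[KCG94] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132:113–128, 1994.

[Moo91] C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity* 4:199–230, 1991.

[PYLS21] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR 2021*. arXiv:2006.08859.

[SS91] H. T. Siegelmann and E. D. Sontag. Turing computability with neural nets. *Applied Mathematics Letters* 4(6):77–80, 1991.

## Appendix A. The certificate in terms of the digits of the input

Following the digits of a fixed expansion requires care at one endpoint. A right move sends $0.qb0^\omega$ to $0.q'0^\omega$, which can also be read as the state $q'-1$ followed by $3^\omega$. To prevent this, replace $\beta_{a,p}$ in (2) by

$$\max\{\beta_{a,p},\ 4^{-m}(q'+\tfrac18)\}.$$

This adds at most one node per interval and keeps the values in $[0,1]$. It changes nothing on encoded configurations, since $0.v\ge\frac13$ for $v\in\Gamma^\omega$. So the proof of Theorem 1 applies to the modified network.

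Every $s\in[0,1]$ has exactly one expansion that does not end in $03^\omega$, $23^\omega$ or $20^\omega$. Call it *preferred*. A preferred word stays preferred when its first digit is deleted or an odd digit is prepended. In particular, the preferred expansion of $s$ begins with $a\in\Gamma$ exactly when $s\in I_a$.

For $x\in[0,1]^4$, define $\operatorname{dec}(x)=(u,q,v)$ by

$$x_1=0.u,\qquad 4^mx_2=q+0.v,\qquad q\in\mathbb Z,\qquad 0<0.v\le1,$$

with $u$ and $v$ preferred. Call a triple *legal* if $q\in Q$ and both words begin with a digit of $\Gamma$. Then $x$ is locally valid exactly when $\operatorname{dec}(x)$ is legal. Rule (1) makes sense on every legal triple, so $M$ can run from $\operatorname{dec}(x)$ until it meets an illegal one.

**Proposition 7.** *For the modified network and $x_4=0$, we have $\pi_4(N_M^{[k]}(x))=0$ if and only if the run of $M$ from $\operatorname{dec}(x)$ meets no illegal triple at times $0,\dots,k-1$.*

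*Proof.* Suppose that $\operatorname{dec}(y)$ is legal, and let $(u',q',v')$ be its successor under (1). The words $u'$ and $v'$ are preferred, and the first two coordinates of $N_M(y)$ are

$$0.u'\qquad\text{and}\qquad4^{-m}\bigl(q'+\max\{0.v',\tfrac18\}\bigr).$$

If $0.v'\ge\frac18$, then $\operatorname{dec}(N_M(y))=(u',q',v')$. Otherwise both triples have a right word beginning with $0$, so both are illegal. Hence the run and the decoded orbit first become illegal at the same time, if ever. Now apply Theorem 1(ii). ∎

## Appendix B. Proof of Proposition 4

As in the lower bound of [HS17], we single out the region where all neurons are active.

Let $M$ stay in its initial state $q$, leave every symbol unchanged and always move right. Its initial configurations are $(u_0,q,\tau)$, with $u_0$ fixed and $\tau\in\Gamma^\omega$ arbitrary. Suppose that a network $N$ of width $w$ simulates these runs with $C$ iterations per step. Then $H=N^{[C]}$ is also a network of width $w$.

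Each activation pattern $\sigma$ of $H$ defines a closed set $R_\sigma$ on which $H$ equals an affine map $H_\sigma$. These finitely many sets cover the cube. If $\sigma$ switches off a neuron, then $H_\sigma$ has rank less than $w$. So at most one pattern has rank at least $w$, and it suffices to find two patterns of rank at least 2, or at least 3 under (ii).

Fix $a\in\Gamma$. Let $E_a$ consist of the points $\operatorname{enc}_M(su_0,q,a^Cv)$, where $v\in\Gamma^\omega$ and $s$ is a word over $\Gamma$ of length divisible by $C$. All these configurations occur in the runs above. On $E_a$, the map $H$ therefore performs one step, which replaces the prefixes $(\text{empty word},qa)$ by $(a,q)$. This is the restriction of an invertible affine map $A_a$ of the plane $x_3=x_4=0$, and $A_1\ne A_3$.

Let $e_4=(0,0,0,1)$. To each $x\in E_a$, attach a pattern $\sigma$ such that $x+e_4/n\in R_\sigma$ for infinitely many integers $n\ge1$. Since $R_\sigma$ is closed, it also contains $x$.

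The set $E_a$ is a product of two infinite sets, so finitely many lines cannot cover it. Some pattern $\sigma_a$ is thus attached to three non-collinear points, and $H_{\sigma_a}=A_a$ on the whole plane. Hence $\sigma_1\ne\sigma_3$, and both patterns have rank at least 2. This gives $w\ge3$.

If (ii) also holds, then $\pi_4(H_{\sigma_a}(x+e_4/n))\ge1/n$ for a point $x$ to which $\sigma_a$ is attached and a suitable $n$. The image of $H_{\sigma_a}$ then contains the plane and a point outside it. Both patterns have rank at least 3, so $w\ge4$. ∎
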